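# A Determinantal Law for the Relaxation of Sparse Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order cone relaxation of ridge-regularized sparse portfolio selection settles whether to hold almost every security, and leaves a few undecided. Known results bound their number by the rank of the data, or give conditions under which there are none. We ask which securities are left undecided, and how many, and we answer exactly for large random factor markets. The securities tied at the cutoff converge to a determinantal point process with an explicit kernel. Their number is one plus a sum of independent Bernoulli variables, and the probability that the relaxation is exact tends to a ratio of determinants. For Gaussian loadings and exponential specific returns, we obtain a closed form for every cardinality budget and every ridge parameter. In that market, stronger regularization never makes exactness more likely. We also show that a return constraint leaves stochastically more securities undecided than the return penalty which selects the same limiting portfolio.

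**Keywords:** sparse portfolio selection, perspective relaxation, determinantal point process.

## 1. Introduction

In the mean-variance model of Markowitz (1952), a limit on the number of positions turns a convex problem into an NP-hard one (Bienstock 1996). Bertsimas and Cory-Wright (2022), henceforth BC, solve instances with thousands of securities after adding a ridge term. With covariance matrix $X^\top X$, where $X\in\mathbb R^{r\times n}$, and with $X^\top y-d$ as the return vector in the objective, their model reads

$$\min_{x\ge0}\ \tfrac12\|Xx-y\|^2+d^\top x+\frac1{2\gamma}\|x\|^2\quad\text{s.t.}\quad Ax=a,\ \ e^\top x=1,\ \ \|x\|_0\le k.\tag{1}$$

The $m$ rows of $A$ represent the binding side constraints. The strength of their cutting-plane method comes from the second-order cone, or perspective, relaxation

$$\min_{x\ge0,\ z\in[0,1]^n}\ \tfrac12\|Xx-y\|^2+d^\top x+\sum_i\frac{x_i^2}{2\gamma z_i}\quad\text{s.t.}\quad Ax=a,\ \ e^\top x=1,\ \ e^\top z\le k,\tag{2}$$

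where $0/0=0$. We call security $i$ *undecided* if $0<z_i<1$ at the optimum. We call (2) *exact* if it has the same value as (1).

The experiments of BC pose a puzzle. With the return in the objective, their method solves all 15 OR-library instances without branching. With a minimum return constraint instead, it branches on 14 of them, sometimes for hundreds of thousands of nodes (BC, Tables 3–4). Worst-case bounds on the number of undecided securities barely distinguish the two models. This leads us to ask for the distribution of the undecided set.

### 1.1. Problem Formulation and Main Contributions

Let $q=r+m$. We collect the loadings and constraint coefficients of security $i$ in $b_i=(X_i,A_i)\in\mathbb R^q$, and put

$$c=(y,a),\qquad J=\mathrm{Diag}(\mathbb I_r,0_m),\qquad g=\gamma k.$$

The securities $(b_i,d_i)$ are independent and identically distributed, and $n\to\infty$ with $q$ fixed. The relaxation ranks the securities by a score and holds those above a cutoff. Some number $N+1$ of them sit exactly at the cutoff. If $N=0$ the relaxation is exact, and otherwise these securities are the undecided ones.

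Our first contribution (Theorem 1) treats general distributions, with $k$ proportional to $n$. The securities at the cutoff converge to a determinantal point process, and in the limit

$$\mathbb E\,t^N=\frac{\det(H+t\kappa C)}{\det(H+\kappa C)}.\tag{3}$$

Here $H$ is $J$ plus $g$ times the covariance of $b$ among held securities, and $C$ is the covariance of $b$ at the cutoff. The scalar $\kappa$ is the hazard rate of the score at the cutoff, multiplied by the size of a full position at the cutoff relative to $1/k$.

Our second contribution (Theorem 2) treats a fixed budget $k$. For Gaussian $b_i$ and exponential $-d_i$, we compute the limiting probability of exactness for every $k$ and $\gamma$. As $\gamma\to0$, the law (3) holds for every $k$, even $k=1$.

### 1.2. The State of the Art

Table 1 compares these results with earlier ones. To our knowledge, the distribution of the fractional set of a perspective relaxation has not previously been determined.

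**Table 1.** Results on fractional solutions of the perspective relaxation.

| Reference | Model | Conclusion |
|---|---|---|
| Pilanci et al. (2015) | Regression, planted signal | Exact with high probability |
| BC | Portfolio, deterministic | Sufficient conditions for exactness |
| Askari et al. (2022) | Regression, rank $r$ | At most $r+2$ fractional variables |
| Yi and Li (2026) | Regression, rank $r$ | At most $r$, and this is tight |
| This paper | Portfolio, random market | Limit law of their number, values and loadings |

### 1.3. Background and Literature Review

**Rank bounds and exactness conditions.** The rank bounds in Table 1 are worst-case statements. The probabilistic result relies on a planted signal, which separates the $k$th score from the next. Our markets have no such separation, and the probability of exactness typically tends to neither zero nor one. Kercheval and Sowunmi (2026) study a large one-factor market without a cardinality constraint, and find the limiting fraction of securities held.

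**Distributions of optimizers.** Computing the law of an optimizer by changing variables in its optimality conditions is an instance of the Kac–Rice method. Koenker and Bassett (1978) obtained the density of regression quantiles in this way. The closest precedent for Theorem 1 is Knight (2008), who showed that the covariates of the observations interpolated by a regression quantile have a limiting density involving a squared determinant. That problem is a linear program, so the number of such observations is fixed.

**Point processes.** We use the mixture representation of determinantal processes from Hough et al. (2006). The symmetry behind Theorem 2 is the one that makes the max-stable fields of Smith (1990) and Kabluchko et al. (2009) stationary.

**Connection to our approach.** In (2), a change in $c$ is absorbed partly by reweighting held securities, which contributes $H$, and partly by exchanging securities at the cutoff, which contributes $\kappa C$. The competition between the two makes the number of ties random. We prove a lower bound on the probability of each number of ties, and then observe that these bounds sum to one.

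### 1.4. Structure

- Section 2 describes solutions of (2) as rankings with ties.
- Section 3 proves the limit law and compares a return penalty with a return constraint.
- Section 4 derives the formulas for a fixed budget.
- Section 5 summarizes the findings. Two routine proofs appear in the appendix.

**Notation.** We write $e$ for the all-ones vector and $w^\pm=\max(\pm w,0)$. If $e^\top z=k$, then $\mathrm E_z$ and $\mathrm{Cov}_z$ denote the mean and covariance across securities under the weights $z_i/k$. For $H\succeq0$ and $b_0,\dots,b_j\in\mathbb R^q$, let

$$\Delta(H;b_0,\dots,b_j)=\left|\det\begin{pmatrix}H&D\\D^\top&0\end{pmatrix}\right|,\qquad D=(b_1-b_0,\dots,b_j-b_0).$$

This is symmetric in the points. It equals $\det H$ if $j=0$ and vanishes if $j>q$.

## 2. Relaxed Solutions as Rankings With Ties

Given multipliers $v\in\mathbb R^q$, the *score* of security $i$ is $s_i(v)=b_i^\top v-d_i$.

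**Definition 1.** Let $g\ge0$. A *certificate of order $j$* is a triple $(v,\theta,z)$ for which $T=\{i:s_i(v)=\theta\}$ has $j+1$ elements and the following hold.

1. We have $e^\top z=k$, with $z_i=1$ if $s_i(v)>\theta$ and $z_i=0$ if $s_i(v)<\theta$. For $i\in T$, we have $z_i=1$ if $j=0$ and $0<z_i<1$ if $j\ge1$.
2. $G(v,z):=Jv+\mathrm E_z b+g\,\mathrm{Cov}_z(b,s(v))=c$.
3. Both $\chi:=1+g(\theta-\mathrm E_zs(v))$ and $\Delta:=\Delta(J+g\,\mathrm{Cov}_z(b);(b_i)_{i\in T})$ are positive.

The next lemma, proved in the appendix, rests on the scalar identity

$$\frac{x^2}{2\gamma z}-wx=\frac{(x-\gamma zw^+)^2}{2\gamma z}+w^-x-\frac\gamma2z(w^+)^2.\tag{4}$$

**Lemma 1.** *Let $g>0$. An instance has at most one certificate. If it has one, then $z$ and $x_i=z_i[1+g(s_i-\mathrm E_zs)]/k$ form the unique optimal solution of (2). Thus (2) is exact if $j=0$. Otherwise it is not exact, and $T$ is its set of undecided securities.*

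**Lemma 2.** *At a certificate, label $T=\{0,\dots,j\}$, hold $z$ fixed outside $T$, and eliminate $z_0$ using $e^\top z=k$. The equations*

$$G(v,z)=c,\qquad s_l(v)=\theta\quad(l\in T)\tag{5}$$

*have Jacobian determinant $\pm(\chi/k)^j\Delta$ with respect to $(v,\theta,z_1,\dots,z_j)$. Moreover, a certificate for $g=0$ is unique, and it continues to a certificate with the same $T$ for all small $g>0$.*

*Proof of Lemma 2.* We have $\partial_vG=J+g\,\mathrm{Cov}_z(b)$. Moving weight from $z_0$ to $z_l$ changes $\mathrm E_zb$, $\mathrm E_zs$ and $\mathrm E_z[bs]$ at the rates $(b_l-b_0)/k$, $0$ and $\theta(b_l-b_0)/k$. Hence $\partial_zG=\chi D/k$. Subtracting the equation $s_0=\theta$ from the other ties and expanding along the $\theta$ column gives the determinant.

Continuation follows from the implicit function theorem, since the inequalities in Definition 1 are strict. Two certificates at $g=0$ would continue to two at small $g>0$, contradicting Lemma 1. ∎

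## 3. A Determinantal Limit Law

### 3.1. The Limiting Process

Let $\sigma$ be a probability measure on $\mathbb R^q$ with mean $\bar b$ and covariance $C$. Let $\kappa>0$ and $H\succeq0$ satisfy $H+\kappa C\succ0$. We define a measure $\mathcal D(H,\kappa,\sigma)$ on configurations $\{(b_l,z_l)\}_{l=0}^j$, for $0\le j\le q$, by

$$\frac{\kappa^j\,\Delta(H;b_0,\dots,b_j)}{(j+1)!\,\det(H+\kappa C)}\ \sigma(db_0)\cdots\sigma(db_j)\,dz_1\cdots dz_j.\tag{6}$$

Here $z_1,\dots,z_j$ range over $(0,1)$, and $z_0\in(0,1]$ is the number that makes $\nu:=z_0+\dots+z_j$ an integer.

Recall that a point process is *determinantal with kernel $K$* if its correlation functions are the determinants $\det[K(b_i,b_l)]$. The following lemma is proved in the appendix.

**Lemma 3.** *The measure (6) is a probability measure. Its points $b_l$ form a determinantal process with respect to $\sigma$, with kernel*

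$$K(b,b')=1+\kappa\,(b-\bar b)^\top(H+\kappa C)^{-1}(b'-\bar b).$$

*The order $N=j$ satisfies (3). It is a sum of independent Bernoulli variables whose means $p_1,\dots,p_q$ are the eigenvalues of $\kappa C(H+\kappa C)^{-1}$.*

### 3.2. Large Markets

Let the securities be independent copies of $\xi=(b,d)$, with $\mathbb E\|\xi\|^4<\infty$. Fix $\rho\in(0,1)$ and $g>0$, and set $k=\lfloor\rho n\rfloor$ and $\gamma=g/k$. With $s=s(v)$, define

$$\bar F(v,\theta)=\mathbb P(s>\theta),\qquad \bar G(v,\theta)=Jv+\mathbb E[b\mid s>\theta]+g\,\mathrm{Cov}(b,s\mid s>\theta).$$

Fix $(v^\star,\theta^\star)$ with $\bar F(v^\star,\theta^\star)=\rho$. Put $c^\star=\bar G(v^\star,\theta^\star)$ and $s^\star=s(v^\star)$. We use the following assumptions.

**(A1)** Some coordinate $\eta$ of $\xi$ has a nonzero coefficient in $s^\star$ and has, given the other coordinates $\xi'$, a continuous and uniformly bounded density $\pi(\cdot\mid\xi')$. The density of $s^\star$ at $\theta^\star$, written $\rho h$, is positive.

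**(A2)** $\chi^\star:=1-g\,\mathbb E[s^\star-\theta^\star\mid s^\star>\theta^\star]>0$ and $H:=J+g\,\mathrm{Cov}(b\mid s^\star>\theta^\star)\succ0$.

**(A3)** The Hellinger distance between the laws of $(b+\varepsilon,d)$ and $(b,d)$ is $O(\|\varepsilon\|)$.

Let $\sigma$ be the law of $b$ given $s^\star=\theta^\star$, let $C$ be its covariance, and let $\kappa=\chi^\star h$.

**Theorem 1.** *Assume (A1)–(A2). Let $c=c^\star+\delta\zeta/\sqrt k$, where $\zeta$ is an independent standard Gaussian vector. Suppose that either $\delta>0$, or $\delta=0$ and (A3) holds. Then a certificate exists with probability tending to one, and $\{(b_i,z_i)\}_{i\in T}$ converges in distribution to $\mathcal D(H,\kappa,\sigma)$. In particular,*

$$\mathbb P\big(\text{(2) is exact}\big)\longrightarrow\frac{\det H}{\det(H+\kappa C)}.$$

**Remark 1.** The condition $\chi^\star>0$ says that the cardinality constraint binds. Assumption (A3) holds for nondegenerate Gaussian markets, which therefore need no perturbation of $c$. The vanishing perturbation $\delta>0$ accommodates discrete data such as sector indicators.

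**Remark 2.** The proof shows that $v\to v^\star$ in probability. The theorem therefore also covers a constraint of the form "$\ge$" whose limiting multiplier is positive. Such a constraint adds one more nonnegative term in the proof of Lemma 1.

**Remark 3.** If $m=0$, then $H\succeq\mathbb I$ and $\mathbb EN\le h\operatorname{tr}C$. The trace is at most the largest variance of a security, whatever the rank.

*Proof of Theorem 1.* We assume $\delta>0$ until Step 5.

*Step 1: the population Jacobian.* Let $\ell(v)$ be the coefficient of $\eta$ in $s(v)$, which is nonzero near $v^\star$. Given $\xi'$, let $\xi^\circ=(\xi',\eta^\circ)$ be the point with $s(v)=\theta$. Define a measure $M_{v,\theta}$ by

$$\int\psi\,dM_{v,\theta}=\mathbb E\big[\psi(\xi^\circ)\,\pi(\eta^\circ\mid\xi')\big]/|\ell(v)|.$$

At $(v^\star,\theta^\star)$, its $b$-marginal is $\rho h\,\sigma$.

Let $\psi$ be a polynomial of degree at most two. Differentiating the integral over $\eta$ shows that $\mathbb E[\psi(\xi)\mathbf 1_{s(v)>\theta}]$ is continuously differentiable, with gradient $\int\psi\cdot(b,-1)\,dM_{v,\theta}$. Dominated convergence applies because the integrand is $O(1+\|\xi'\|^3)$.

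In particular, $D\bar F=\rho h\,(\bar b,-1)$ at $(v^\star,\theta^\star)$. So $\bar F$ is stationary along each direction $(\dot v,\bar b^\top\dot v)$. Along this direction, the motion of the conditioning event changes the conditional means of $b$, $s^\star$ and $bs^\star$ at the rates $hC\dot v$, $0$ and $\theta^\star hC\dot v$. It therefore changes $\bar G$ at the rate $\chi^\star hC\dot v$. The explicit dependence of $\bar G$ on $v$ adds $H\dot v$. Hence

$$|\det D(\bar G,\bar F)|=\rho h\,\det(H+\kappa C).\tag{7}$$

*Step 2: a change of variables.* Fix $j\le q$ and a bounded, continuous, symmetric function $\Phi\ge0$ of $j+1$ marked points. Let $I_n$ be the expectation of $\Phi(\{(b_i,z_i)\}_{i\in T})$ on the event that a certificate of order $j$ exists. By Lemma 1 and exchangeability, $I_n$ is $\binom n{j+1}$ times the contribution of one set $T=\{0,\dots,j\}$. For a lower bound, we count only certificates with

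$$(v,\theta)=(v^\star,\theta^\star)+u/\sqrt k,\qquad\|u\|<R.$$

Condition on the securities outside $T$ and on $\xi'_0,\dots,\xi'_j$. The equations (5) then express the remaining random variables $(c,\eta_0,\dots,\eta_j)$ as a function of $(v,\theta,z_1,\dots,z_j)$. The arguments that produce a certificate form an open set. On this set the function is smooth, and it is injective by Lemma 1.

The derivative of (5) with respect to $(c,\eta_0,\dots,\eta_j)$ is block triangular, with determinant $\pm\ell(v)^{j+1}$. By Lemma 2, the function therefore has absolute Jacobian $(\chi/k)^j\Delta/|\ell(v)|^{j+1}$.

Let $\varphi_\delta$ be the density of $\delta\zeta$. Changing variables and removing the conditioning gives

$$I_n\ge\binom n{j+1}\iiint B_n\ \mathbb E\Big[k^{q/2}\varphi_\delta\big(\sqrt k(G-c^\star)\big)\Big(\frac\chi k\Big)^{j}\mathbf 1_{\chi>0}\,\Delta\,\Phi\Big]\,dM_{v,\theta}^{\otimes(j+1)}\,dz\,d(v,\theta).\tag{8}$$

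Here $B_n=\mathbb P\big(\mathrm{Bin}(n-j-1,\bar F(v,\theta))=k-\nu\big)$ is the probability that the right number of other securities lie above the cutoff. The inner expectation is over these $k-\nu$ securities, which are independent copies of $\xi$ conditioned on $s(v)>\theta$.

*Step 3: the limit.* Fix $u$, $z$ and $\xi'_0,\dots,\xi'_j$. By the de Moivre–Laplace local limit theorem,

$$\sqrt k\,B_n\to\psi_1(D\bar F\,u),\qquad\psi_1(x)=\frac{\exp\big(-x^2/(2\rho^2(1-\rho))\big)}{\sqrt{2\pi(1-\rho)}},\qquad\int\psi_1=\rho.$$

The vector $G$ is a smooth function of $v$ and of the first two $z$-weighted moments of $\xi$. The securities in $T$ affect these moments by $O(1/k)$. The conditional laws of the other held securities converge in total variation, and they eventually have density at most $2/\rho$ relative to the law of $\xi$. The fourth-moment assumption thus gives Lindeberg's condition. By the central limit theorem and the delta method,

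$$\sqrt k(G-c^\star)\Rightarrow D\bar G\,u+W,$$

where $W$ is Gaussian and its law does not depend on the quantities we fixed. Also, $\chi\to\chi^\star$ and $J+g\,\mathrm{Cov}_z(b)\to H$ in probability. The function $\psi_2(x)=\mathbb E\varphi_\delta(x+W)$ is a probability density on $\mathbb R^q$.

The powers of $k$ in (8) cancel, because $\binom n{j+1}\sim(k/\rho)^{j+1}/(j+1)!$ and $d(v,\theta)=k^{-(q+1)/2}du$. Fatou's lemma and the continuity of $\pi$ yield

$$\liminf_n I_n\ge\frac{h^{j+1}(\chi^\star)^j}{(j+1)!}\iint\Phi\,\Delta(H;b_0,\dots,b_j)\,d\sigma^{\otimes(j+1)}dz\ \int_{\|u\|<R}\psi_1(D\bar Fu)\,\psi_2(D\bar Gu)\,du.$$

By (7), the last integral tends to $1/(h\det(H+\kappa C))$ as $R\to\infty$. So $\liminf I_n$ is at least the integral of $\Phi$ against (6).

*Step 4: no mass is lost.* For $\Phi=1$, these lower bounds sum to one over $j$, by Lemma 3. The events are disjoint, so each probability converges to its lower bound. Applying Step 3 to both $\Phi$ and $\sup\Phi-\Phi$ now gives convergence in distribution. Since the region $\|u\|<R$ carries almost all the mass for large $R$, we also have $v\to v^\star$ in probability.

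*Step 5: removing the perturbation.* Assume (A3), and let $\varepsilon=\delta\zeta/\sqrt k$. The market $(b_i,d_i)$ with target $c^\star+\varepsilon$ has the same certificates, up to a shift of $\theta$, as the market $(b_i-\varepsilon,d_i)$ with target $c^\star$. The conclusion therefore holds for the translated market.

Squared Hellinger distance is subadditive over independent samples. So the translated and original markets are within $O(\sqrt n\,\mathbb E\|\varepsilon\|)=O(\delta)$ in total variation, uniformly in $n$. Letting $\delta\to0$ proves the case $\delta=0$. ∎

### 3.3. Return Penalties and Return Constraints

Consider the *constrained* model, with $d=0$ and the single side constraint $\mu^\top x\ge\bar r$. Suppose it satisfies (A1)–(A2) with $\eta=\mu$ and limiting multiplier $\beta^\star>0$. The *penalized* model drops the constraint and sets $d=-\beta^\star\mu$. The two models have the same limiting scores and the same limiting portfolio, but their undecided sets differ.

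**Corollary 1.** *The limiting order $N_{\rm con}$ stochastically dominates $N_{\rm pen}$. Moreover,*

$$\mathbb P(N_{\rm pen}=0)\ge e^{-h\operatorname{tr}\mathrm{Cov}(X_i\mid s^\star=\theta^\star)},\qquad \mathbb P(N_{\rm con}=0)\le\frac{gV_1}{gV_1+\kappa V_0},$$

*where $V_1=\mathrm{Var}(\mu\mid s^\star>\theta^\star)$ and $V_0=\mathrm{Var}(\mu\mid s^\star=\theta^\star)$.*

**Remark 4.** Hold the limiting scores fixed, suppose $V_0>0$, and let $g\to0$. The probability of exactness stays bounded away from zero in the penalized model, but it is $O(g)$ in the constrained model.

*Proof of Corollary 1.* The models share $\kappa$, and the matrices $H$ and $C$ of the penalized model are the leading $r\times r$ blocks of those of the constrained model. The $p_l$ are the min-max values of the quotient $\kappa u^\top Cu/u^\top(H+\kappa C)u$. By the Courant–Fischer theorem, restricting $u$ to a subspace cannot increase the $l$th largest of them. This proves the domination.

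Taking $u$ to be the last coordinate vector, and using $\mathbb P(N=0)\le1-\max_lp_l$, gives the second inequality. In the penalized model $H\succeq\mathbb I$ and $\kappa\le h$, so $\det(\mathbb I+\kappa H^{-1}C)\le e^{h\operatorname{tr}C}$. This gives the first. ∎

## 4. Exact Formulas for a Fixed Cardinality Budget

Budgets in practice can be as small as $k=5$, so we now keep $k$ fixed. Let $b_i$ be Gaussian with covariance $\Omega\succ0$, and let $-d_i$ be an independent exponential variable with mean $\tau$. Put $Q=J+\Omega/\tau$, and let $N$ have the law

$$\mathbb E\,t^N=\det(J+t\Omega/\tau)/\det Q.$$

**Theorem 2.** *Fix any $k\ge1$ and any $c\in\mathbb R^q$, and let $n\to\infty$.*

*(a) For every $\gamma>0$, with $\Pi\sim\mathrm{Poisson}(1/(\gamma\tau))$ independent of $N$,*

$$\mathbb P\big(\text{(2) is exact}\big)\longrightarrow\mathbb E\min\left\{1,\ \binom{k-1}{N}\Big/\binom{\Pi+N}{N}\right\}.$$

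*(b) The probability that there is a certificate of order $j$ for all sufficiently small $\gamma$ tends to $\mathbb P(N=j)$.*

**Remark 5.** The limit in (a) does not depend on $c$, and it is nondecreasing in both $k$ and $\gamma$. A stronger ridge term therefore never makes exactness more likely in this market.

**Remark 6.** BC (Sections 1.1 and 4.2) state that the gap between (1) and (2) shrinks as $\gamma$ decreases and vanishes at some positive $\gamma$. This does not hold in general: for $n=2$, $k=1$, $m=0$, $X=(1,-1)$, $y=0$ and $d=0$, the gap is $1/2$ for every $\gamma$.

Part (b) measures how often the gap does vanish for all small $\gamma$. The limiting probability is $1/\det(\mathbb I+\Omega/\tau)$ if $m=0$, and zero if $m\ge1$. When $m=0$, the *relative* gap always tends to zero, because the gap stays bounded while the objective grows like $1/(2\gamma k)$.

*Proof of Theorem 2.*

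*Step 1: an infinite universe.* Translating $c$ and every $b_i$ together, we may assume $\mathbb Eb_i=0$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a unit Poisson process, and set $d_i=\tau\log\Gamma_i$. The ratios $\Gamma_i/\Gamma_{n+1}$, $i\le n$, are uniform order statistics. So the first $n$ securities form our market, up to their order and a common shift of $d$, and neither matters.

Almost surely $\|b_i\|=O(\sqrt{\log i})$ and $d_i\sim\tau\log i$. Hence $s_i(v)\to-\infty$ uniformly on compact sets of $v$.

The points $(b_i,d_i)$ form a Poisson process with intensity $\mathcal N(0,\Omega)(db)\,\tau^{-1}e^{d/\tau}dd$. Completing the square shows that, for every $v$,

$$\Big\{\Big(b_i-\frac{\Omega v}\tau,\ -s_i(v)+\frac{v^\top\Omega v}{2\tau}\Big)\Big\}_{i}\ \overset{\rm law}=\ \{(b_i,d_i)\}_i.\tag{9}$$

Replace the securities by the left side of (9), and $c$ by $c-Qv$. This preserves the feasible set, changes the objective by a constant, and carries certificates to certificates of the same order, with multipliers shifted by $-v$. The probabilities computed below in the infinite universe therefore do not depend on $c$. We may thus draw $c$ independently from any density $\varphi$.

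*Step 2: exactness stabilizes.* The dual of (2) is $\max_v\,c^\top v-\Psi_n(v)$, where

$$\Psi_n(v)=\tfrac12v^\top Jv+\max_{x,z}\Big\{s(v)^\top x-\sum_i\frac{x_i^2}{2\gamma z_i}\Big\},$$

with $x$ in the unit simplex, $z\in[0,1]^n$ and $e^\top z\le k$.

Choose $\lambda$ so that the weights $\gamma(s_i+\lambda)^+$ on the $k$ highest scores sum to one. This is the sparse projection of Kyrillidis et al. (2013). Identity (4), with $w_i=s_i+\lambda$, shows that it is a maximizing portfolio. The identity also shows that no maximizer holds a security below the $k$th score, and that the maximizing portfolio is unique if the $k$th and $(k+1)$st scores differ. Hence, on compact sets, $\Psi_n$ and its maximizing portfolios are eventually independent of $n$. Call the limit $\Psi$.

We have $\Psi(v)\ge\max_is_i(v)-1/(2\gamma)$, and $c$ is almost surely interior to the convex hull of finitely many $b_i$. So $\Psi(v)-c^\top v$ has a minimizer. By convexity, this point solves the dual for all large $n$. By duality, for all large $n$, (2) is exact if and only if the following event occurs:

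$$\mathcal E=\Big\{\text{some }v\text{ has a }k\text{-sparse maximizer }x\text{ with }Jv+\textstyle\sum_ix_ib_i=c\Big\}.$$

*Step 3: proof of (a).* A $k$-sparse maximizer with support $S$ has $x_i=1/|S|+\gamma(s_i-\bar s_S)$ on $S$, where bars denote averages over $S$. So $Jv+\sum_ix_ib_i$ is one of countably many affine functions of $v$.

Let $U$ be the set of $v$ near which the maximizing portfolio is unique, $k$-sparse and of constant support. By (9), each fixed $v$ lies in $U$ almost surely. By Fubini's theorem, the complement of $U$ is almost surely null, and so are its affine images. Up to a null set of $c$, the event $\mathcal E$ therefore says that $c\in\nabla\Psi(U)$. On $U$,

$$\nabla^2\Psi=J+\gamma\sum_{i\in S}(b_i-\bar b_S)(b_i-\bar b_S)^\top.$$

By convexity, $\nabla\Psi$ is injective on the set where this matrix is nonsingular. The rest of $U$ has a null image. By (9), the law of $(\nabla\Psi(v)-Qv,\nabla^2\Psi(v))$ does not depend on $v$. Consequently,

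$$\mathbb P(\mathcal E)=\int\mathbb E\big[\varphi(\nabla\Psi(v))\det\nabla^2\Psi(v)\big]\,dv=\frac{\mathbb E\det\nabla^2\Psi(0)}{\det Q}.$$

At $v=0$, security $l\le k$ is held exactly when $\gamma\sum_{i<l}i(d_{i+1}-d_i)<1$. By Rényi's representation, the terms $i(d_{i+1}-d_i)$ are independent exponentials with mean $\tau$. Thus $L=|S|-1$ has the law of $\min(k-1,\Pi)$ and is independent of the $b_i$.

Given $L$, the sum in $\nabla^2\Psi(0)$ is distributed as a sum of $L$ independent matrices $bb^\top$ with $b\sim\mathcal N(0,\Omega)$. A determinant is affine in each rank-one term. Writing $(L)_i=L(L-1)\cdots(L-i+1)$, we obtain

$$\mathbb E\big[\det\nabla^2\Psi(0)\mid L\big]=(1+\gamma\partial_t)^L\det(J+t\Omega)\Big|_{t=0}=\det Q\,\sum_i\mathbb P(N=i)\,(\gamma\tau)^i(L)_i.$$

Finally, apply the Poisson identity $\mathbb E[(\Pi)_i\psi(\Pi)]=(\gamma\tau)^{-i}\,\mathbb E\psi(\Pi+i)$ with $\psi(x)=\min\{1,(k-1)_i/(x)_i\}$ for $x\ge i$. This gives (a).

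*Step 4: proof of (b).* We count certificates for $g=0$ in the infinite universe. There is at most one, by Lemma 2 applied to a large finite market.

Let $\Lambda=\exp(-\theta/\tau+v^\top\Omega v/(2\tau^2))$. By (9), the number of scores above $\theta$ is Poisson with mean $\Lambda$, and the intensity of scores at $\theta$ is $\Lambda/\tau$. Given the scores, the vectors $\tilde b_i=b_i-\Omega v/\tau$ are independent $\mathcal N(0,\Omega)$. At $g=0$ we have $\chi=1$ and $G=Qv+\mathrm E_z\tilde b$.

We repeat the change of variables that gave (8), now over all $(v,\theta)$. The multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4) replaces the factor $\binom n{j+1}$. It states that an expected sum over distinct tuples of Poisson points equals the integral, against the product intensity, of the expectation with those points added. The probability of a certificate of order $j$ is therefore

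$$\frac{k^{-j}}{(j+1)!}\iiint\Big(\frac\Lambda\tau\Big)^{j+1}\frac{e^{-\Lambda}\Lambda^{k-\nu}}{(k-\nu)!}\ \mathbb E\big[\varphi(Qv+\mathrm E_z\tilde b)\,\Delta(J;\tilde b_0,\dots,\tilde b_j)\big]\,d\theta\,dv\,dz,$$

where the integrand is zero if $\nu>k$. Integration over $\theta$ gives $\tau^{-j}j!\binom{k-\nu+j}{j}$. Integration over $v$ then replaces $\varphi$ by $1/\det Q$.

For $j\ge1$, the set $\{z:\nu=i+1\}$ has volume $A(j,i)/j!$, where $A(j,i)$ is an Eulerian number (Stanley 1977). Worpitzky's identity then gives

$$\int j!\binom{k-\nu+j}{j}dz=\sum_{i=0}^{j-1}A(j,i)\binom{k+j-1-i}{j}=k^j.$$

For $j=0$ the left side is $1$. So the budget $k$ cancels, and the probability equals

$$\frac{\tau^{-j}\,\mathbb E\Delta(J;\tilde b_0,\dots,\tilde b_j)}{(j+1)!\,\det Q}.$$

By Lemma 3 with $H=J$ and $\kappa=1/\tau$, this is $\mathbb P(N=j)$.

These probabilities sum to one, so a certificate exists almost surely. It holds finitely many securities, and so it certifies the market of the first $n$ securities for all large $n$. Lemma 2 continues it to all small $\gamma>0$. ∎

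## 5. Summary of Findings

1. In a large market, the securities at the cutoff form a determinantal process. Its kernel depends only on $\kappa$ and on the first two moments of the loadings above and at the cutoff.
2. Their number is one plus a sum of independent Bernoulli variables. Its mean can be far below the worst-case rank bound.
3. A return constraint leaves stochastically more securities undecided than the equivalent penalty. This agrees with the contrast between Tables 3 and 4 of BC, although we have not analyzed node counts or fitted the model to their data.
4. In the market of Section 4, stronger regularization never raises the limiting probability of exactness.

Our results keep $q$ fixed and use one ridge parameter for all securities. They do not cover growing rank, or the security-specific parameters produced by diagonal extraction.

## Appendix. Omitted Proofs

*Proof of Lemma 1.* Write $v=(\alpha,\beta)$ and put $w_i=s_i-\mathrm E_zs+1/g=\chi/g+(s_i-\theta)$. Then $x_i=\gamma z_iw_i\ge0$, $e^\top x=1$ and $\sum_ix_ib_i=c-Jv$. Hence $Ax=a$ and $y-Xx=\alpha$.

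Let $(x',z')$ be feasible for (2). Expanding the square around $Xx$ and applying (4), its objective equals a constant plus

$$\tfrac12\|X(x'-x)\|^2+\sum_i\Big[\frac{(x_i'-\gamma z_i'w_i^+)^2}{2\gamma z_i'}+w_i^-x_i'\Big]-\frac\gamma2\sum_iz_i'(w_i^+)^2.$$

The first two terms are nonnegative and vanish at $(x,z)$, and $z$ minimizes the third. So $(x,z)$ is optimal.

Any other optimum has $Xx'=Xx$ and $x_i'=\gamma z_i'w_i^+$. Since the cutoff value $\chi/g$ is positive, it also has $e^\top z'=k$ and $z'=z$ outside $T$. Thus $\sum_{i\in T}(z_i'-z_i)(b_i,1)=0$. As $\Delta>0$, the matrix $D$ has independent columns, so $z'=z$ and $x'=x$. The claims about exactness follow.

A second certificate, with multipliers $v'$, must yield the same $(x,z)$. Then $J(v'-v)=0$, and $b_i^\top(v'-v)$ is constant on the support of $z$. So $(v'-v,0)$ lies in the kernel of the matrix defining $\Delta$, and $v'=v$. In both certificates, $\theta$ is the $k$th largest score. ∎

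*Proof of Lemma 3.* Translate so that $\bar b=0$. The substitution $b\mapsto Pb$, $H\mapsto PHP^\top$ multiplies both $\Delta$ and $\det(H+\kappa C)$ by $(\det P)^2$, and it leaves $K$ unchanged. We may therefore assume that $\kappa C=\mathrm{Diag}(p)$ and $H=\mathbb I-\mathrm{Diag}(p)$.

Let $\phi_0=1$, and for $p_l>0$ let $\phi_l$ be $\sqrt{\kappa/p_l}$ times the $l$th coordinate. These functions are orthonormal in $L^2(\sigma)$. Coordinates with $p_l=0$ vanish almost surely. For $H\succ0$, we have $\Delta=\det H\,\det(D^\top H^{-1}D)$, and the Cauchy–Binet formula gives

$$\kappa^j\Delta=\sum_{I\subseteq\{1,\dots,q\},\ |I|=j}\ \prod_{l\in I}p_l\prod_{l\notin I}(1-p_l)\ \Big(\det[\phi_l(b_i)]_{l\in\{0\}\cup I,\ 0\le i\le j}\Big)^2.$$

This extends to singular $H$ by continuity.

By orthonormality, each squared determinant integrates to $(j+1)!$. After division by $(j+1)!$, it is the joint density of the determinantal process with projection kernel $\sum_{l\in\{0\}\cup I}\phi_l\otimes\phi_l$. So (6) is the mixture in which each $l$ joins $I$ independently with probability $p_l$. This proves that (6) is a probability measure and that $N=|I|$ satisfies (3).

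Hough et al. (2006, Theorem 7) show that such a mixture is determinantal with kernel $\phi_0\otimes\phi_0+\sum_lp_l\,\phi_l\otimes\phi_l$. This kernel equals $1+\kappa\,b^\top b'=K(b,b')$. ∎
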